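# Limits of Universal Truthfulness for Multi-Objective Optimization with Monte-Carlo Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grandoni, Krysta, Leonardi, and Ventre convert a pseudo-polynomial algorithm for the exact version of a multi-budgeted problem into a truthful multi-criteria FPTAS. When that algorithm is Monte-Carlo, their mechanism is truthful only with high probability. We show that their theorem cannot be made universally truthful by mechanisms that access the solutions only through oracles.

Consider a universally truthful mechanism that never exceeds a budget by more than a factor $\beta$ and finds a solution with probability $1/2$ on feasible instances. For fixed $k\ge2$ budgets and fixed $\beta<k$, it needs exponentially many oracle calls, even if it can also solve the unbudgeted problem deterministically. The factor $k$ is tight, since Lagrangian relaxation alone attains it. Without the deterministic solver, polynomially many calls force $\beta=\Omega(m/\log m)$ already for one budget and $m$ agents. In the same model we rule out a universally truthful FPTAS with success probability $2/3$ for single-parameter agents, whatever solution it returns when it fails.

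For integer costs in a public range, the same Monte-Carlo oracle does yield a multi-criteria FPTAS that is exactly truthful in expectation, and a universally truthful PTAS for independence systems.

**Key words.** algorithmic mechanism design, universal truthfulness, multi-objective optimization, Lagrangian relaxation, query complexity, hypercontractivity

## 1. Introduction

A multi-budgeted problem consists of a set $\mathcal U$ of $m$ elements and a family $\mathcal S\subseteq2^{\mathcal U}$ of *solutions*. Each element $e$ has a positive cost $c(e)$ and positive lengths $\ell_1(e),\dots,\ell_k(e)$, where $k=O(1)$. We wish to minimize or maximize $c(S)=\sum_{e\in S}c(e)$ over $S\in\mathcal S$. For each $i$ there is an *upper budget* $\ell_i(S)\le B_i$ or a *lower budget* $\ell_i(S)\ge B_i$. A solution is *feasible* if it meets all the budgets, and *$\beta$-feasible* if it meets them up to a factor $\beta$. In maximization problems we call costs *values*.

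Every element belongs to a different selfish agent, who alone knows its cost and lengths. A mechanism collects declarations, selects a solution, and makes payments. It is *truthful* if honest declarations are dominant strategies. A randomized mechanism is *universally truthful* if it is truthful for every outcome of its coins. It is *probabilistically truthful* if honesty is optimal with high probability, and *truthful in expectation* if honesty maximizes expected utility.

The *exact version* of the problem asks for a solution of a prescribed weight. Grandoni, Krysta, Leonardi, and Ventre [14, Theorem 1.1] use any pseudo-polynomial algorithm for it as a black box, and obtain a truthful FPTAS with $(1+\varepsilon)$-feasible output. For perfect matchings and common bases of linear matroids they rely on Monte-Carlo algorithms [6, 18], which occasionally overlook a solution. The resulting mechanisms are only probabilistically truthful.

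The error of these algorithms is one-sided and can be made exponentially small. One might therefore expect a more careful reduction to let errors affect the quality of the output but never the incentives. We prove that no such black-box reduction exists.

### 1.1. Related Work

The mechanisms in [14] build on the approximate Pareto sets of Papadimitriou and Yannakakis [20] and the monotone rounding of Briest, Krysta, and Vöcking [5]. Truthfulness with high probability was studied by Archer, Papadimitriou, Talwar, and Tardos [2]. Dughmi and Roughgarden [12] make any FPTAS for a packing problem truthful in expectation.

Dobzinski and Dughmi [9] separate efficient universally truthful mechanisms from those that are truthful in expectation. Their proof concerns multi-parameter bidders and goes through a characterization by affine maximizers, which has no analogue for our agents. For single-parameter bidders, Dobzinski, Fu, and Kleinberg [10] exhibit a truthful-in-expectation mechanism with no universally truthful implementation. Their example does not bound the welfare that efficient mechanisms can attain.

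The closest lower bound is due to Chawla, Immorlica, and Lucier [7]; see also [21]. They show that making an arbitrary *approximation* algorithm truthful in a black-box way loses a polynomial factor. Like them, we hide a solution and follow a chain of single-agent changes. Their bound also holds for truthfulness in expectation, so by Theorem 1.4 it cannot extend to exact algorithms. In particular, a good solution cannot be hidden from our oracle, which finds it almost surely. We use instead the difficulty of *agreeing on a query* from two nearby inputs. This step adapts the argument of Bogdanov and Mossel [3] on extracting common randomness.

Recent preprints announce deterministic algorithms for exact matching, in polynomial time for bipartite graphs [11] and in subexponential time [13]. Our results show that a proof of universal truthfulness must use more about the exact algorithm than its specification, as such derandomizations do.

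### 1.2. Our contributions

A *black-box mechanism* learns about $\mathcal S$ only through oracles, which are defined in Section 2. It has a membership oracle and a *Monte-Carlo oracle*, which solves the exact version with one-sided error. It may also have a *Lagrangian oracle*, which deterministically optimizes any linear function over $\mathcal S$, as can be done for matchings and matroid intersection.

**Budget Violation.** Our first lower bound asks nothing about the cost of the output.

**Theorem 1.1.** *Consider a universally truthful black-box mechanism for $k$ upper budgets. Suppose that it only ever returns $\beta$-feasible solutions, and that it returns one with probability at least $1/2$ whenever a feasible solution exists.*

*(i) For fixed $k\ge2$ and fixed $1\le\beta<k$, it makes $2^{\Omega(m)}$ expected oracle calls on some instance, even with the Lagrangian oracle.*

*(ii) For $k=1$ and $1\le\beta\le m$, without the Lagrangian oracle, it makes $\Omega(2^{am/\beta})$ expected calls on some instance, where $a>0$ is an absolute constant. Polynomially many calls thus force $\beta=\Omega(m/\log m)$.*

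In all our positive results, costs are integers in a public range $\{1,\dots,C\}$, and running times are polynomial in $\log C$ and the input size. The lower bounds hold in this domain with $C$ polynomial in $m$.

**Theorem 1.2.** *For $k$ upper budgets, the requirements of Theorem 1.1 can be met in polynomial time with $\beta=k$ by a deterministic mechanism that uses only the Lagrangian oracle. They can be met with $\beta=m$ using only the Monte-Carlo oracle. For minimization and rational $\beta>k$, the deterministic mechanism can also guarantee cost at most $(1+\frac{2k}{\beta-k})\,OPT$.*

The Monte-Carlo oracle therefore lowers the violation from $k$ to $1+\varepsilon$ for probabilistically truthful mechanisms, and does not lower it at all for universally truthful ones.

**Single-Parameter Agents.** Theorem 1.1 uses private lengths, and it uses the fact that even unlucky runs respect the relaxed budgets. Neither is needed to exclude an FPTAS.

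**Theorem 1.3.** *Consider maximization with one upper budget, public lengths, and all three oracles. Suppose that a universally truthful black-box mechanism returns, with probability at least $2/3$, a $(1+\varepsilon)$-feasible solution of value at least $OPT/(1+\varepsilon)$. Then, as $\varepsilon\to0$, it makes $2^{\Omega(1/\varepsilon)}$ expected calls on some instance with $O(1/\varepsilon^2)$ agents. Without the Lagrangian oracle, the same holds with no budget at all.*

We leave open whether a PTAS exists in this setting.

**What Can Be Improved.** The obstacle disappears if agents maximize expected utility, or if winners can be dropped.

**Theorem 1.4.** *For integer costs in a public range, every multi-budgeted problem with a pseudo-polynomial Monte-Carlo exact algorithm has a truthful-in-expectation multi-criteria FPTAS. It only returns $(1+\varepsilon)$-feasible solutions. On feasible instances it returns a $(1+\varepsilon)$-approximate one with probability at least $1-2^{-m}$.*

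**Theorem 1.5.** *Suppose in addition that $\mathcal S$ is closed under subsets, and that we maximize under upper budgets. Then there is a universally truthful PTAS that never violates a budget and is $(1+\varepsilon)$-approximate with probability at least $1-2^{-m}$.*

Theorems 1.3 and 1.4 separate universal truthfulness from truthfulness in expectation, in query complexity, for single-parameter welfare maximization. We are not aware of an earlier separation of this kind. Theorem 1.5 shows that, on our cost domain, the other probabilistically truthful result of [14], their Theorem 1.3, can be made universal.

## 2. Preliminaries and Notation

**Agents.** We use the generalized single-minded agents of [5, 14]. A mechanism returns a member of $\mathcal S$ or the null outcome $\bot$, and the agents in the returned set *win*. Let $v(c)=c$ for maximization and $v(c)=-c$ for minimization. A loser has valuation $0$. A winner with true cost $c$ has valuation $v(c)$, unless she declared some length better than the true one, in which case it is $-\infty$. Here "better" means smaller for an upper budget and larger for a lower budget. Utility is valuation plus payment. A type *improves* if $v(c)$ does not decrease and no length gets worse. A rule is *monotone* if a winner still wins after her type improves.

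The next two lemmas are standard.

**Lemma 2.1.** *In a deterministic truthful mechanism, a winner still wins after an improvement that strictly increases $v(c)$.*

*Proof.* Suppose she wins with cost $c$ and payment $p$, but loses with the improved type, which has cost $c'$ and receives payment $p'$. Truthfulness for the first type gives $v(c)+p\ge p'$. For the second it gives $p'\ge v(c')+p$. Hence $v(c)\ge v(c')$, a contradiction. ∎

**Lemma 2.2.** *Let costs lie in $\{1,\dots,C\}$. If no agent's winning probability decreases when her type improves, then there are payments that make the rule truthful in expectation.*

*Proof.* Fix the other agents. Let $\pi(c,\ell)$ be the winning probability, and put $U(c,\ell)=\sum_{u:\,v(u)<v(c)}\pi(u,\ell)$. On declaration $(c,\ell)$, pay $U(c,\ell)$, and pay a further $-v(c)$ if the agent wins. Honesty yields $U(c,\ell)\ge0$. A declaration $(c',\ell')$ with no length better than in $\ell$ yields
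$$(v(c)-v(c'))\,\pi(c',\ell')+U(c',\ell')\le U(c,\ell')\le U(c,\ell).$$
Any other declaration yields $-\infty$ if $\pi(c',\ell')>0$, and $0$ otherwise. ∎

For a deterministic rule, $U$ is computed by binary search. For a randomized rule, one extra run at a random $u$ gives an unbiased estimate of $U$, as in [2]. In maximization problems the payment is then non-positive in expectation, though not in every run.

**Oracles.** An *environment* is a family $\mathcal S$ together with the following functions.

- The *membership oracle* tells whether a given set is in $\mathcal S$.
- The *Lagrangian oracle*, when available, maps $w\in\mathbb Q^{\mathcal U}$ to a solution minimizing $w(S)$.
- The *Monte-Carlo oracle* takes a query $q$ and a seed in $\{0,1\}^{3m}$. The query is a system of at most $m$ rational linear inequalities in the incidence vector. The answer is $\bot$ or a solution satisfying $q$. If such a solution exists, at most half of the seeds give $\bot$.

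A black-box mechanism has its own coins $r$ and may choose the seeds in any way. We write $\mathcal M_r^E(X)$ for its output on the declaration profile $X$ in environment $E$. Universal truthfulness means that $\mathcal M_r^E$ is truthful for all $r$ and $E$.

**Remarks on the model.** The Monte-Carlo queries include exact queries and the discarding and selection of elements used in [14]. They even include the decision version of the budgeted problem itself. In our lower bounds the oracle errs on at most a $2^{-m}$ fraction of the seeds of each query, and computation between calls is free. Our positive results need only exact queries with polynomially bounded weights.

The lower bounds concern this model, and not any explicit problem such as perfect matching. This restriction is to be expected, because under standard hardness assumptions every efficient Monte-Carlo algorithm can be derandomized [16].

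## 3. Splicing Two Executions

Both lower bounds have the same plan. We add a random solution $T$ to a fixed family and draw two close profiles $X$ and $Y$. On $X$, the mechanism must find $T$. We then make the oracle overlook $T$ in the run on $Y$, without disturbing the run on $X$. This is possible unless some query that exposes $T$ occurs in both runs.

### 3.1. The splicing lemma

Fix an ordered family $\mathcal S_0$. Let $(X,Y,T)$ be a finitely supported random triple, independent of $r$, in which $Y$ takes at most $2^m$ values. Put $Z=(X,T)$.

Let $E_0$ be the error-free environment for $\mathcal S_0$ in which the oracles return the first valid solution. Define $E_T$ in the same way for $\mathcal S_0\cup\{T\}$, with $T$ placed last if it is new. A query *reveals* $T$ if its answers in $E_0$ and $E_T$ differ. A Monte-Carlo query does so exactly when $T$ satisfies it and no member of $\mathcal S_0$ does.

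We need three conditions, with parameters $\kappa,\lambda,\nu,\eta\in(0,1]$.

**(A)** For all sets $A,B$, we have $\Pr[Z\in A,\,Y\in B]\le\Pr[Z\in A]^{1/2}\Pr[Y\in B]^{1/2+\kappa}$.

**(B)** If no member of $\mathcal S_0$ satisfies $q$, then $\Pr[Y\in B,\ T\text{ satisfies }q]\le\nu\Pr[Y\in B]^{1-\lambda}$ for all $B$.

**(C)** A query to an available deterministic oracle, chosen as a function of $Y$, reveals $T$ with probability at most $\eta$.

Let $\xi=\eta+\nu^{1/2}+\nu^{\kappa/(2\lambda)}$.

**Lemma 3.1.** *Assume (A)–(C), and suppose that the mechanism makes at most $N$ expected calls on each input, where $N$ is an integer with $100N\le2^m$. There is an environment $E^*$ for $\mathcal S_0\cup\{T\}$, depending only on $(r,Z)$, such that with probability at least $49/50-100N\xi$,*
$$\mathcal M_r^{E^*}(X)=\mathcal M_r^{E_T}(X)\quad\text{and}\quad\mathcal M_r^{E^*}(Y)=\mathcal M_r^{E_0}(Y).\tag{3.1}$$

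*Proof.* Put $N'=100N$. Let $Q(Z)$ consist of the first $N'$ calls of the run on $X$ in $E_T$. For each possible value $y$ of $Y$, let $Q_0(y)$ consist of the first $N'$ calls of the run on $y$ in $E_0$. A Monte-Carlo call here means a query together with its seed.

Obtain $E^*$ from $E_T$ by answering $\bot$ to every Monte-Carlo call in $\bigcup_yQ_0(y)\setminus Q(Z)$ that reveals $T$. At most $2^mN'\le2^{2m}$ calls change. Each query therefore fails on at most a $2^{-m}$ fraction of its seeds, so $E^*$ is an environment.

Both runs are reproduced call by call in $E^*$, and (3.1) holds, unless one of the following events occurs.

1. One of the two runs makes more than $N'$ calls.
2. A deterministic call in $Q_0(Y)$ reveals $T$.
3. A Monte-Carlo query that reveals $T$ occurs in both $Q(Z)$ and $Q_0(Y)$.

The first event has probability at most $1/50$ by Markov's inequality. For the other two, fix $r$. The second has probability at most $N'\eta$ by (C).

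For the third, let $a_q$ and $b_q$ be the probabilities that $q$ occurs in $Q(Z)$ and in $Q_0(Y)$, respectively. Both $\sum_qa_q$ and $\sum_qb_q$ are at most $N'$. Put $\tau=\nu^{1/(2\lambda)}$. By (A) and Cauchy–Schwarz, the queries with $b_q\le\tau$ contribute at most
$$\tau^\kappa\sum_q\sqrt{a_qb_q}\le N'\nu^{\kappa/(2\lambda)}.$$
By (B), the remaining queries contribute at most
$$\sum_{q:\,b_q>\tau}\nu\, b_q^{1-\lambda}\le\nu\tau^{-\lambda}N'=N'\nu^{1/2}.\qquad∎$$

### 3.2. Tools for the three conditions

For (A) we use hypercontractivity in the spirit of [1]. We include a short proof with explicit constants. Norms are taken with respect to the marginal distributions. Call a pair of random variables $(V,W)$ *$p$-contractive* if
$$\mathbb E[\psi(V)\varphi(W)]\le\|\psi\|_2\,\|\varphi\|_p\qquad\text{for all }\psi,\varphi\ge0.$$

**Lemma 3.2.** *(i) If independent pairs $(V_j,W_j)$ are $p$-contractive, then so is $((V_j)_j,(W_j)_j)$.*

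*(ii) Let $W$ be uniform on $d$ points and let $0<\rho\le1$. If $\operatorname{Var}\mathbb E[\varphi(W)\mid V]\le(1-\rho)\operatorname{Var}\varphi(W)$ for all $\varphi$, then $(V,W)$ is $p$-contractive with $1/p=1/2+\rho/(8d)$.*

*Proof.* (i) Condition on the first pair and apply induction to the others. Then apply the inequality for the first pair to the functions $v\mapsto\|\psi(v,\cdot)\|_2$ and $w\mapsto\|\varphi(w,\cdot)\|_p$.

(ii) Scale $\varphi\ge0$ so that $\mathbb E\varphi^2=1$, and put $H=\mathbb E[\varphi^2\ln\varphi^2]$. Since $\ln x\le x-1$ and $\varphi\le\sqrt d$, we have $H\le\operatorname{Var}(\varphi^2)\le4d\operatorname{Var}\varphi$. Jensen's inequality for the measure with density $\varphi^2$ gives $\mathbb E\varphi^p\ge e^{(p-2)H/2}$. Hence
$$\|\varphi\|_p^2\ge1-(2/p-1)H\ge1-\rho\operatorname{Var}\varphi\ge\|\mathbb E[\varphi\mid V]\|_2^2.$$
The claim follows by Cauchy–Schwarz. ∎

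For (B) we put a net [15] into $\mathcal S_0$.

**Lemma 3.3.** *For $m\ge2$ and every positive integer $M$, there is a family $\mathcal C$ of at most $M$ possible values of $T$ with the following property. If no member of $\mathcal C$ satisfies $q$, then $\Pr[T\text{ satisfies }q]\le m^4/M$.*

*Proof.* Linear inequalities define at most $2^{m^2}$ subsets of $\{0,1\}^m$ [8], so queries define at most $2^{m^3}$. Take $M$ independent copies of $T$. The probability that they all miss some such subset of measure above $m^4/M$ is at most $2^{m^3}e^{-m^4}<1$. ∎

For (C) we must conceal $T$ from the Lagrangian oracle. A *shield* with $k\ge2$ colors has $t$ groups of $k$ slots, and each slot contains one element of each color. A *shield word* picks one element from every slot. It is *balanced* if every group $g$ has a shift $a_g$ such that its $j$th slot uses color $j+a_g\bmod k$. A balanced word uses each color exactly $t$ times. A word is *$u$-lopsided* if a single color fills all the slots of at least $t-u$ groups.

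**Lemma 3.4.** *Fix any weights on the shield, and let $1\le u\le t$. A uniformly random balanced word is strictly lighter than every $u$-lopsided word with probability at most $\exp(-2u^2/(k^2t))$.*

*Proof.* Shift the weights in each slot so that their minimum is $0$. Let $k\mu_g$ be the total weight of group $g$. Let $J$ consist of $u$ groups with the largest $\mu_g$, and put $\theta=\min_{g\in J}\mu_g$ and $\mu=\sum_{g\notin J}\mu_g$. Taking elements of weight zero in $J$, and the best single color elsewhere, gives a lopsided word of weight at most $\mu$. If $\theta=0$, then $\mu=0$ and we are done.

Otherwise, let $W_g$ be the weight of the random word in group $g$, and put $V_g=\min\{W_g,k\theta\}$. The weights of the $k$ shifts are non-negative and sum to $k\mu_g$. Thus $\mathbb EV_g=\mu_g$ for $g\notin J$, and $\mathbb EV_g\ge\theta$ for $g\in J$. The $V_g$ are independent, lie in $[0,k\theta]$, and have total mean at least $\mu+u\theta$. Hoeffding's inequality gives the stated bound on $\Pr[\sum_gV_g<\mu]$. ∎

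## 4. Budget Violation

We prove both parts of Theorem 1.1 together. By increasing $\beta$, we may assume that it is rational in (i) and integral in (ii). For (i), fix a rational $\gamma\in(0,1/4]$ with $k(1-2\gamma)^2>\beta$. For (ii), let $\gamma=1/4$ and omit the shield and the decoys below. Put $\delta=\gamma/(120\beta)$, and let $t$ be large.

### 4.1. Construction

The ground set consists of a *core* of $t$ pairs and a shield with $k$ colors and $t$ groups. Thus $m=\Theta(t)$, and other values of $m$ are reached by adding unused elements. A *core word* picks one element from each pair.

We minimize cost, and all budgets equal $1$. By default, an element has cost $1$ and length $\gamma/m$ in every coordinate. A shield element of color $i$ has additional length $(1-2\gamma)/t$ in coordinate $i$. A core element is either *light*, with the default type, or *heavy*, with cost $2$ and additional length $6\beta/t$ in coordinate $1$.

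We draw $(X,Y,T)$ independently on each pair. In $Y$, the pair has a uniformly random one of the three patterns with at least one light element. Then:

- With probability $1-\delta$, the set $T$ takes a uniformly random light element of the pair, and $X$ agrees with $Y$.
- With probability $\delta$, the pair is *loose*. The set $T$ takes the heavy element if there is one, and a uniformly random element otherwise. In $X$, this element is heavy and its partner is light.

Finally, $T$ takes an independent, uniformly random balanced shield word. Observe that $Y$ arises from $X$ by making some heavy elements of $T$ light.

Let $\mathcal C$ be given by Lemma 3.3 with $M=\lceil e^{t/36}\rceil$. A *decoy* is the union of any core word and any $\lceil\gamma t\rceil$-lopsided shield word. The family $\mathcal S_0$ consists of $\mathcal C$ and all decoys.

### 4.2. Analysis

**Lemma 4.1.** *With probability at least $19/20$, the set $T$ is feasible for $X$. With probability $1-o(1)$, no member of $\mathcal S_0$ is $\beta$-feasible for $Y$.*

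*Proof.* By Markov's inequality, with probability at least $19/20$ there are at most $20\delta t$ loose pairs. Each length of $T$ is then at most $\gamma+(1-2\gamma)+120\delta\beta=1$.

In its dominant color, a decoy has length at least $k(1-2\gamma)^2>\beta$, since $\lceil\gamma t\rceil\le2\gamma t$. For a fixed member of $\mathcal C$, the number of elements that are heavy in $Y$ is binomial with parameters $t$ and $1/3$. By Hoeffding's inequality it is below $t/6$ with probability at most $e^{-t/18}$. If it is at least $t/6$, the first length exceeds $\beta$. A union bound over $\mathcal C$ completes the proof. ∎

**Lemma 4.2.** *Conditions (A)–(C) hold with $\xi=2^{-\Omega(m)}$ in case (i), and with $\xi\le3\cdot2^{-am/\beta}$ for an absolute constant $a\in(0,1)$ in case (ii).*

*Proof.* Consider one pair. Let $\varphi$ have mean zero, with values $x$ and $y$ on the two mixed patterns and $-x-y$ on the all-light pattern. The variable $Z$ shows whether the pair is loose. If it is not, $Z$ determines the pattern of $Y$. If it is, that pattern equals the pattern of $X$ with probability $2/3$ and is all-light with probability $1/3$. In the latter case $\mathbb E[\varphi\mid Z]=\pm(x-y)/3$. Therefore
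$$\operatorname{Var}\mathbb E[\varphi\mid Z]=(1-\delta)\,\mathbb E\varphi^2+\delta(x-y)^2/9\le(1-\delta/3)\,\mathbb E\varphi^2.$$
Apply Lemma 3.2 with $d=3$. The shield word is independent of everything else, so we may average over it. Indicator functions then give (A) with $\kappa=\delta/72$.

Lemma 3.3 gives (B) with $\lambda=1$ and $\nu=e^{-t/72}\ge m^4/M$.

On an all-light pair of $Y$, the choice of $T$ is uniform. A membership query determined by $Y$ thus equals $T$ with probability at most $(5/6)^t$. A Lagrangian query reveals $T$ only if $T$ is strictly lighter than all decoys with the same core word. By Lemma 3.4, this has probability at most $e^{-2\gamma^2t/k^2}$. This proves (C). The bounds on $\xi$ follow because $\nu^{\kappa/2}=e^{-\Omega(\delta t)}$. ∎

*Proof of Theorem 1.1.* Let the integer $N$ bound the expected number of calls. We may assume $100N\le2^m$. By Lemmas 3.1 and 4.1, with probability at least $19/40-o(1)-1/50-100N\xi$ the following statements hold together:

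- $\mathcal M_r^{E_T}(X)\ne\bot$;
- no member of $\mathcal S_0$ is $\beta$-feasible for $Y$;
- both equalities in (3.1) hold.

Suppose they do. Move from $X$ to $Y$ by making one element of $T$ light at a time. Throughout, all lengths are at least those in $Y$, so $T$ is the only solution that the mechanism may return in $E^*$. It returns $T$ on $X$. Each step lowers the cost and a length of a winner, so by Lemma 2.1 it keeps returning $T$. But $\mathcal M_r^{E^*}(Y)=\mathcal M_r^{E_0}(Y)=\bot$, a contradiction.

The probability bound above is therefore at most zero. Hence $N=\Omega(1/\xi)$, and Lemma 4.2 gives both claims. ∎

### 4.3. Matching mechanisms

The first mechanism is a monotone form of the parametric search in [17].

*Proof of Theorem 1.2.* Put $w(e)=\sum_i\ell_i(e)/B_i$. Every feasible solution has $w(S)\le k$, and every solution with $w(S)\le\beta$ is $\beta$-feasible. By perturbing the weights slightly, we make the Lagrangian oracle break ties lexicographically. For $\beta=k$, return the minimizer of $w$ if its weight is at most $k$, and $\bot$ otherwise. This rule is monotone.

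For $\beta>k$, put $\lambda_j=2^j/(\beta-k)$ for $0\le j\le\lceil\log_2(mC)\rceil$. Let $S_j$ minimize $c+\lambda_jw$, and return the first $S_j$ with $w(S_j)\le\beta$, if any. When a winner improves, this $S_j$ stays optimal and still passes the test. Each earlier minimizer either contains that winner, or is unchanged and still fails. The rule is thus monotone.

On a feasible instance, $c(S_j)+\lambda_jw(S_j)\le OPT+\lambda_jk$. The test therefore succeeds once $2^j\ge OPT$. If $OPT\ge1$, the chosen index has $2^j<2\,OPT$, which gives the cost bound. If $OPT=0$, every $S_j$ is empty.

For $\beta=m$, ask the Monte-Carlo oracle for a solution all of whose elements satisfy $\ell_i(e)\le B_i$ for every $i$. Feasible solutions qualify, and every qualifying solution is $m$-feasible. Improving a winner does not change the query, so the rule is monotone for every seed.

In all cases, Lemma 2.2 supplies the payments. ∎

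## 5. Single-Parameter Agents

The mechanism may now leave $T$ for any other solution. We therefore track a weaker property, namely that the output differs from one large solution $P$. The other solutions are so small that a random change of a declaration is unlikely to touch the current one.

Put $n=\lfloor1/(30\varepsilon)\rfloor$, $t=20n$, and $\delta=1/(100t)$. We assume that $n$ is large.

### 5.1. Construction

The core consists of $t$ blocks of $n$ pairs each. A *core word* now picks one element from each block. There are also an element $e_0$ and a shield with two colors and $t$ groups. Thus $m=\Theta(n^2)$.

A shield element of color $i\in\{1,2\}$ has value and length $i$. All other elements have length $1/m$, and the budget is $3t+1$. The value of $e_0$ is $3nt-4.8t$.

In $X$, one uniformly random element of each pair is *high*, with value $2$, and its partner has value $1$. The set $T$ consists of $e_0$, a uniformly random high element of each block, and a uniformly random balanced shield word. To obtain $Y$, we *erase* each pair with probability $\delta$, by lowering its high element to value $1$. All these choices are independent. In particular, $T$ and $Y$ are independent given $X$. The number $K$ of erased pairs has mean $n/100$.

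The family $\mathcal S_0$ contains:

- the set $P$ of all core elements;
- the family $\mathcal C$ from Lemma 3.3, with $M=\lceil e^{t/100}\rceil$;
- all *decoys*, each made of $e_0$, a core word, and a $(t/4)$-lopsided shield word.

For the version with no budget and no Lagrangian oracle, omit the shield and the decoys, and add $3t$ to the value of $e_0$.

### 5.2. Analysis

Call an output *good* if it meets the guarantee in Theorem 1.3.

**Lemma 5.1.** *The solution $P$ is not good for $X$ in $E_T$. With probability at least $99/100-o(1)$, we have $K\le n$, and $P$ is the only good output for $Y$ in $E_0$.*

*Proof.* Both $P$ and $T$ are feasible, and their values in $X$ are $3nt$ and $3nt+0.2t$. Since $3nt\,\varepsilon\le0.1t$, the first claim follows.

With probability at least $99/100$ we have $K\le n$, and then $P$ has value at least $3nt-0.1t$ in $Y$. A fixed core word contains more than $0.6t$ high elements with probability at most $e^{-t/50}$. So with probability $1-o(1)$, every member of $\mathcal C$ has value at most $3nt-0.2t$, which is too small to be good.

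A decoy dominated by color $1$ has core value at most $2t$ and shield value at most $2.5t$. Its total value is at most $3nt-0.3t$. A decoy dominated by color $2$ has length at least $3.5t>(1+\varepsilon)(3t+1)$. ∎

Since few pairs are erased, the exponent $\kappa$ is now small. We compensate with a small $\lambda$, which is available because each pair says little about $T$.

**Lemma 5.2.** *Conditions (A)–(C) hold with $\xi=2^{-\Omega(n)}$.*

*Proof.* On one pair, $Y$ determines $X$ with probability $1-\delta$ and gives no information otherwise. By Lemma 3.2 with $d=2$, the pair $(Y,X)$ is $p$-contractive for $1/p=1/2+\delta/16$. Use the function $\varphi(X)=\Pr[Z\in A\mid X]$, which takes values in $[0,1]$. Conditional independence gives
$$\Pr[Z\in A,\,Y\in B]\le\Pr[Z\in A]^{1/p}\Pr[Y\in B]^{1/2}.$$
The left side is also at most $\Pr[Y\in B]$. The geometric mean of these two bounds, with weights $p/2$ and $1-p/2$, is $\Pr[Z\in A]^{1/2}\Pr[Y\in B]^{1-p/4}$. This proves (A) with $\kappa=\delta/20$.

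For (B), describe one block of $X$ by uniform signs $s_1,\dots,s_n$. Let $\psi$ be a function on the $2n$ elements of the block, with mean $\bar\psi$. Let $d_a$ be half the difference of its values on pair $a$. Given the signs, the expectation of $\psi$ at the element chosen by $T$ is $\bar\psi+\frac1n\sum_ad_as_a$. Bonami's inequality [4] implies
$$\Big\|b_0+\sum_ab_as_a\Big\|_h^2\le b_0^2+(h-1)\sum_ab_a^2\qquad\text{for }h\ge2.$$
With $h=n+1$, the squared norm of our conditional expectation is at most $\bar\psi^2+\frac1n\sum_ad_a^2\le\|\psi\|_2^2$. By Hölder's inequality and Lemma 3.2(i), the pair $(T,X)$ is $\frac{n+1}n$-contractive. Taking $\varphi(X)=\Pr[Y\in B\mid X]$, we obtain
$$\Pr[Y\in B,\ T\text{ satisfies }q]\le\Pr[T\text{ satisfies }q]^{1/2}\,\Pr[Y\in B]^{n/(n+1)}.$$
By Lemma 3.3, condition (B) holds with $\lambda=1/(n+1)$ and $\nu=(m^4/M)^{1/2}=e^{-\Omega(t)}$.

Given $X$ and $Y$, the core word of $T$ is uniform over $n^t$ possibilities. Together with Lemma 3.4, this gives (C) with $\eta=e^{-t/32}$. Finally, $\nu^{\kappa/(2\lambda)}=e^{-\Omega(t\delta n)}=e^{-\Omega(n)}$. ∎

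**Lemma 5.3.** *Let $E^*$ be as in Lemma 3.1. The probability that $K\le n$, $\mathcal M_r^{E^*}(X)\ne P$, and $\mathcal M_r^{E^*}(Y)=P$ all hold is at most $1/50$.*

*Proof.* Condition on $(r,Z)$. This fixes the deterministic truthful mechanism $\mathcal M_r^{E^*}$, and it leaves the distribution of the erasures unchanged. Condition also on a value $K\le n$, and perform the erasures in uniformly random order.

In the event considered, some step changes the output to $P$ from something else. The element lowered in that step lies in $P$, so it wins after the step. By Lemma 2.1 it also won before the step.

An output other than $P$ has at most $t$ core elements. Given the earlier steps, the next erased pair is uniform among at least $nt-n$ pairs. Each step therefore causes such a change with probability at most $t/(nt-n)\le2/n$. The total probability is at most $2\,\mathbb E[K]/n=1/50$. ∎

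*Proof of Theorem 1.3.* Again let $N$ bound the expected number of calls, with $100N\le2^m$. The outputs $\mathcal M_r^{E_T}(X)$ and $\mathcal M_r^{E_0}(Y)$ are both good with probability at least $1/3$. By Lemmas 3.1 and 5.1, the event in Lemma 5.3 then has probability at least
$$\tfrac13-\tfrac1{100}-o(1)-\tfrac1{50}-100N\xi.$$
Since this is at most $1/50$, we get $N=\Omega(1/\xi)$. Lemma 5.2 completes the proof. ∎

## 6. Truthfulness in Expectation and Independence Systems

Both mechanisms start from a rule that is monotone when the exact algorithm makes no error. It uses the rounding of [5, 14], which we restate in a convenient form. Assume that $1/\varepsilon$ is an integer, and put $D=m/\varepsilon$. We prove guarantees of $1+O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

### 6.1. Algorithm

Let $j$ range over $0,\dots,\lceil\log_2C\rceil$. For minimization and maximization, respectively, define the *score* of $S$ as
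$$\min_{j:\ c(e)\le2^j\ \forall e\in S}\ \frac{2^j}D\sum_{e\in S}\Big\lceil\frac{Dc(e)}{2^j}\Big\rceil\qquad\text{and}\qquad\max_j\ \frac{2^j}D\sum_{e\in S}\Big\lfloor\frac{D\min\{c(e),2^j\}}{2^j}\Big\rfloor.$$
Every scale errs in the same direction. The smallest scale with $2^j\ge\max_{e\in S}c(e)$ shows that the score is within $2\varepsilon\,c(S)$ of $c(S)$.

Below we choose a family $\mathcal F\subseteq\mathcal S$ that depends on the lengths. Improving an agent $f$ will never remove a set from $\mathcal F$, and will only add sets that contain $f$. The rule `top` returns the member of $\mathcal F$ with the best score, breaking ties lexicographically, or $\bot$ if $\mathcal F$ is empty. It is monotone, because improving $f$ does not affect the sets that avoid $f$ and cannot hurt those that contain it.

Our families are unions of polynomially many subfamilies. Each subfamily is described by $O(1)$ constraints with polynomially bounded non-negative integer coefficients. Enumerating the left-hand sides turns these constraints into equations. Fixing a rounded cost, fixing the cardinality, and forcing or excluding a set of elements are further equations of this kind. Writing $O(1)$ such equations as digits in a large base gives one exact query with positive weights.

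Thus `top` can be computed with polynomially many exact queries, by fixing the elements one at a time. So can the lexicographically first member of $\mathcal F$ that contains a given element. With repetitions, these computations err with probability at most any chosen $\zeta>0$, in time polynomial in $\log(1/\zeta)$. Even when they err, they return $\bot$ or a member of $\mathcal F$, since we only output sets supplied by the oracle.

### 6.2. Analysis

To absorb the errors we mix `top` with a strictly monotone lottery. The use of a strictly truthful component for a similar purpose appears in [19].

*Proof of Theorem 1.4.* For an upper budget, put $\ell_i'(e)=\min\{\lfloor D\ell_i(e)/B_i\rfloor,D+1\}$ and require $\ell_i'(S)\le D$. For a lower budget, put $\ell_i'(e)=\min\{\lceil D\ell_i(e)/B_i\rceil,D\}$ and require $\ell_i'(S)\ge D$. The resulting family $\mathcal F$ contains all feasible solutions, and its members miss each budget by at most $\varepsilon B_i$.

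Call $(c(e),\ell_1'(e),\dots,\ell_k'(e))$ the *rounded type* of $e$. Its *rank* is one plus the sum of the distances of its coordinates from their worst possible values. The rank is at most $R=C+k(D+1)$, and it grows whenever the rounded type strictly improves.

Put $\rho=2^{-m-1}$. With probability $1-\rho$, run `top`. Otherwise, pick an element $e$ uniformly at random. Then, with probability $\operatorname{rank}(e)/R$, return the lexicographically first member of $\mathcal F$ that contains $e$, if there is one. In all other cases return $\bot$. Use the error bound $\zeta=\rho/(2mR)$. The output agrees with the error-free `top` with probability at least $1-2^{-m}$, which gives the approximation guarantee.

Now let an agent $f$ improve. If her rounded type is unchanged, so is her winning probability. If she belonged to no member of $\mathcal F$, her winning probability was exactly zero.

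In the remaining case, first ignore errors. The rule `top` and all branches with $e\ne f$ are monotone for $f$. The branch $e=f$ raises her winning probability by at least $\rho/(mR)=2\zeta$. Errors change the probability by at most $\zeta$ at each of the two profiles. Her actual winning probability therefore does not decrease, and Lemma 2.2 applies. ∎

*Proof of Theorem 1.5.* Following [14, Section 5], let $\mathcal F$ consist of the sets $S\in\mathcal S$ that have a subset $G$ with $|G|\le k/\varepsilon$ such that, for every $i$,
$$\ell_i(G)\le B_i\qquad\text{and}\qquad\sum_{e\in S\setminus G}\Big\lceil\frac{m^2\ell_i(e)}{B_i-\ell_i(G)}\Big\rceil\le m^2.$$
Terms above $m^2$, and terms with denominator zero, are replaced by $m^2+1$. All members of $\mathcal F$ are feasible, and $\mathcal F$ responds to improvements as required in Section 6.1.

An optimal solution with at most $k/\varepsilon$ elements lies in $\mathcal F$. Otherwise, let $G$ consist of its $k/\varepsilon$ most valuable elements. For each $i$, mark an element of largest $\ell_i$ among the rest, and delete the marked elements. This loses value at most $\varepsilon\,OPT$. It leaves length at most $(1-1/m)(B_i-\ell_i(G))$ outside $G$, so each rounded sum is at most $m^2$. Hence `top` is $(1+O(\varepsilon))$-approximate.

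Fix the coins in the computation of `top`, and treat $\bot$ as the empty set. Our mechanism selects $f$ if and only if this computation selects $f$ for *every* type at least as good as her declaration, with the other declarations fixed. The rule is monotone for every choice of coins, so it is universally truthful by Lemma 2.2. Its output is a subset of the set computed on the declared profile, and is therefore feasible.

The computation reads the type of $f$ only through polynomially many rounded numbers and comparisons. Each of these is a monotone step function of one coordinate of that type, with polynomially many computable breakpoints. Since $k$ is fixed, polynomially many runs cover all agents and all their improvements. Choose $\zeta$ so that all these runs are correct with probability at least $1-2^{-m}$. In that event, the monotonicity of `top` implies that no winner is dropped. ∎

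## References

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4(6), 1976.

[2] A. Archer, C. H. Papadimitriou, K. Talwar, and É. Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. *Internet Mathematics*, 1(2), 2003.

[3] A. Bogdanov and E. Mossel. On extracting common random bits from correlated sources. *IEEE Trans. Information Theory*, 57(10), 2011.

[4] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2):335–402, 1970.

[5] P. Briest, P. Krysta, and B. Vöcking. Approximation techniques for utilitarian mechanism design. *SIAM J. Computing*, 40(6):1587–1622, 2011.

[6] P. M. Camerini, G. Galbiati, and F. Maffioli. Random pseudo-polynomial algorithms for exact matroid problems. *J. Algorithms*, 13:258–273, 1992.

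[7] S. Chawla, N. Immorlica, and B. Lucier. On the impossibility of black-box transformations in mechanism design. arXiv:1109.2067, 2011.

[8] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 14(3), 1965.

[9] S. Dobzinski and S. Dughmi. On the power of randomization in algorithmic mechanism design. In *FOCS*, 2009.

[10] S. Dobzinski, H. Fu, and R. Kleinberg. Optimal auctions with correlated bidders are easy. In *STOC*, 2011. arXiv:1011.2413.

[11] Y. Du. Bipartite exact matching in P. arXiv:2604.01571, 2026.

[12] S. Dughmi and T. Roughgarden. Black-box randomized reductions in algorithmic mechanism design. *SIAM J. Computing*, 43(1):312–336, 2014.

[13] D. Goel. Deterministic exact matching in subexponential time. arXiv:2612.04427, 2026.

[14] F. Grandoni, P. Krysta, S. Leonardi, and C. Ventre. Utilitarian mechanism design for multi-objective optimization. *SIAM J. Computing*, 43(4), 2014.

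[15] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[16] R. Impagliazzo and A. Wigderson. P = BPP if E requires exponential circuits: derandomizing the XOR lemma. In *STOC*, 1997.

[17] M. V. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. J. Rosenkrantz, and H. B. Hunt III. Bicriteria network design problems. In *ICALP*, 1995.

[18] K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. In *STOC*, 1987.

[19] K. Nissim, R. Smorodinsky, and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. In *ITCS*, 2012.

[20] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

[21] Query lower bounds for black-box dominant-strategy truthful reductions. arXiv:2612.35189, 2026.
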